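# Fine-tuning on stale reward-weighted rollouts in MDPs: Subexponential convergence, matching lower bounds, and two actions versus three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how stale rollouts change the running time of REINFORCE in tabular Markov decision processes (MDPs) with $N$ states and horizon $H$. The algorithm is RE($S$) of Wang et al. (2026). It takes plain gradient steps on a reward-weighted log-likelihood and refreshes the rollout policy after every $S$ steps. For $S=1$ it is softmax policy gradient, which can need $N^{2^{\Omega(H)}}$ steps. We prove four results: (1) for any fixed number of actions, a suitable constant $S$ reduces this to $N\,2^{O(H)}$; (2) with two actions per state, the form any MDP takes when its actions are spelled in bits, a growing staleness schedule needs only $\exp(\widetilde O(\sqrt H))$ steps when $N$ is polynomial in $H$; (3) these bounds are tight, in that the optimal exponent is $\Theta(H)$ for constant schedules, $\Theta(\sqrt{H\log N})$ for nondecreasing schedules with two actions, and $\Theta(H)$ again with three actions; (4) no schedule gives polynomial time, but with two actions, restarting each stage from the base model does. The upper bounds also hold with sampled rollouts.

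## 1 Introduction

REINFORCE (Williams, 1992) and self-training methods such as STaR and ReST$^{\text{EM}}$ (Zelikman et al., 2022; Singh et al., 2024) fine-tune a policy on its own reward-weighted trajectories. Two results about this procedure point in opposite directions.

(1) On-policy training can be extremely slow. Li et al. (2023) constructed MDPs with at most three actions per state on which softmax policy gradient takes $N^{2^{\Omega(H)}}$ steps, despite exact gradients and uniform initialization. The usual remedies change the optimizer, the objective or the parameterization.

(2) Stale data can help. Wang et al. (2026) analyzed RE($S$) in $K$-armed bandits where the optimal arm has small initial probability $p$. They showed that a large $S$ cuts the running time from $\Omega(p^{-(K-1)})$ to $O(p^{-1}\log(1/p))$, and they left MDPs open.

Can staleness overcome the lower bound in (1), with no importance weights, regularizer or preconditioner? The bandit argument does not answer this, because it uses the fact that reward weighting always favors the optimal action. In an MDP, the optimal action can look bad until the decisions that follow it have been learned.

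**Contributions and outline.** Section 2 describes the algorithm, allowing the staleness $S_b$ to vary with the stage $b$. Section 3 studies the number $T$ of gradient steps needed at learning rate $\eta$ with at most $K$ actions per state.

1. Theorem 3.2: constant staleness achieves accuracy $\epsilon$ with $\eta T\le K^{O(H)}N/\epsilon^3$.
2. Theorem 3.3: for $K=2$, an explicit growing schedule takes subexponential time.
3. Theorems 3.4 and 3.5: both exponents are optimal within their classes of schedules, and the restriction to $K=2$ is necessary for nondecreasing schedules.
4. Theorem 3.6 and Proposition 3.7: restarts give polynomial time for $K=2$, and all upper bounds hold with samples.

The table gives the worst-case value of $\log(\eta T)$ under the best schedule in each class. Here $\epsilon=1/10$ and $H^C\le N\le e^{\sqrt H}$ for an absolute constant $C$.

| Schedule | $K=2$ | Fixed $K\ge3$ |
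|---|---|---|
| Constant | $\Theta(H)$ | $\Theta(H)$ |
| Nondecreasing | $\Theta(\sqrt{H\log N})$ | $\Theta(H)$ |
| Arbitrary | $\Omega(\log N\log H/\log\log H)$ | same lower bound |
| Constant, with restarts | $O(\log N)$ | not studied |

Sections 4 and 5 cover earlier work and open questions. The appendices contain complete proofs.

## 2 A high-level understanding of RE(S) in MDPs

Consider an MDP with $N$ states and at most $K$ actions per state. After each action, the process either moves to a random state or terminates with a random reward $R\in[1,2]$. From every state and under every stationary policy, the expected number of actions is at most $H$. Episodes start at a uniformly random state, as in Li et al. (2023).

Write $V^\pi,Q^\pi\in[1,2]$ for the value functions, $J(\pi)$ for the expected reward, and $d^\pi(x)\in[1/N,H]$ for the expected number of visits to $x$. Let $a^\star(x)$ be an optimal action, and $V^\star,J^\star$ the optimal values.

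This model includes $\gamma$-discounted MDPs with rewards $r\in[-1,1]$. At each step, terminate with probability $1-\gamma$ and pay $3/2+r/2$. Then $H=1/(1-\gamma)$, and the on-policy gradient is only rescaled, by $1/(2H)$.

> **Algorithm 1: RE($S$) with a staleness schedule**
>
> Input: parameters $\theta_0$, schedule $(S_b)$, learning rate $\eta$, batch size $n$.
>
> For $b=0,\dots,B-1$:
> 1. Freeze the rollout policy $\pi_b=\pi_{\theta_b}$, and set $\theta\gets\theta_b$.
> 2. Repeat $S_b$ times: draw $n$ new episodes from $\pi_b$, and set $\theta\gets\theta+\frac\eta n\sum_{i=1}^nR_i\sum_t\nabla_\theta\log\pi_\theta(a_{i,t}\mid x_{i,t})$.
> 3. Set $\theta_{b+1}\gets\theta$.

Let $V_b,Q_b,d_b$ refer to $\pi_b$. The KL interpretation of Wang et al. (2026) applies state by state. The expected gradient is

$$-\sum_xd_b(x)V_b(x)\,\nabla_\theta\,\mathrm{KL}\big(\hat\pi_b(\cdot|x)\,\|\,\pi_\theta(\cdot|x)\big),\qquad \hat\pi_b(a|x)=\frac{\pi_b(a|x)Q_b(x,a)}{V_b(x)}.$$

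Perfect fitting would give a multiplicative-weights update. A finite stage, however, fits only those actions whose probability exceeds roughly $1/(\eta S_bd_b(x))$.

Call $-\log\pi_b(a^\star(x)|x)$ the *debt* of $x$, and $\log(\eta S_bd_b(x))$ its *ceiling*. While the optimal action looks bad, the debt rises toward the ceiling. If visits to $x$ then become rare, the ceiling drops and the action is stuck, even after it starts to look good. A larger $S_b$ releases it, but also lets other states run up larger debts. The running time is determined by this trade-off.

## 3 In-depth analysis for tabular softmax policies

**Problem setup.** Let $\pi_\theta(a|x)\propto e^{\theta(x,a)}$, $\theta_0=0$ and $0<\eta\le1/H$. Except in Proposition 3.7 we use exact gradients, so an inner step is

$$\theta(x,\cdot)\gets\theta(x,\cdot)+\nu\,\big(\hat\pi_b(\cdot|x)-\pi_\theta(\cdot|x)\big),\qquad \nu:=\eta d_b(x)V_b(x)\in[\eta/N,\,2].\tag{1}$$

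Put $t_b=\sum_{j<b}S_j$ and $T=t_B$. For $\epsilon\in(0,1]$, let $T_\epsilon=\inf\{t_b:J^\star-J(\pi_b)\le\epsilon\}$. The constants implicit in the theorems are absolute.

**Lemma 3.1 (One stage).**

(i) $V_{b+1}\ge V_b$ and $Q_{b+1}\ge Q_b$ pointwise.

(ii) Suppose $x$ has two actions. Let $z_b$ be the log-odds of the first, let $\alpha_b=\log(Q_b(x,1)/Q_b(x,2))$, and let $k_b=\eta S_bd_b(x)e^{-|z_b|}$. Then $z_{b+1}=z_b+m_b\alpha_b$, where

$$\tfrac15\min\{1,k_b\}\le1-e^{-k_b/4}\le m_b\le\min\{1,8k_b\}.$$

Each of $e^{z_b}$ and $e^{-z_b}$ changes by at most $8\eta S_bd_b(x)$ during the stage.

### 3.1 Constant staleness removes one exponential

**Theorem 3.2.** Let $K\ge2$. There are $B=O(H\log K/\epsilon)$ and a constant staleness $S$, depending only on $N,K,H,\eta,\epsilon$, such that

$$\|V^\star-V_B\|_\infty\le\epsilon,\qquad \eta T\le K^{O(H)}N/\epsilon^3.$$

The instances of Li et al. (2023, Theorem 1) correspond to $K=3$, $\epsilon=0.035/H$ and $\eta<2/(5H)$. On those instances, at the same learning rate, staleness therefore reduces $\eta T$ from $N^{2^{\Omega(H)}}$ to $N2^{O(H)}$.

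*Proof sketch.* While fitting is accurate, the value gaps sum to $O(H\log K)$ over all stages. This sum also bounds every debt, so a ceiling of that order keeps the fitting accurate. See Appendix B.2.

### 3.2 Growing staleness gives subexponential time

**Theorem 3.3.** Let $K=2$. Define

$$M=9H,\quad B=\lceil6M/\epsilon\rceil,\quad \ell=\log(8/\epsilon),\quad\Lambda=\log(200NHB^2),$$

$$q=\Lambda+\sqrt{M\Lambda},\quad\lambda=2\ell\Big(1+\frac{12M\Lambda}{q}\Big),\quad S_b=\Big\lceil\frac{4NB}{\eta}\,e^\lambda\Big(1+\frac bM\Big)^q\Big\rceil.$$

Then

$$\|V^\star-V_B\|_\infty\le\epsilon,\qquad\eta T\le(8/\epsilon)^{O(\sqrt{H\Lambda}+\Lambda)}.$$

Any MDP can be given two actions per state by generating each action bit by bit and treating prefixes as states, including as start states. The new MDP has at most $NK$ states and horizon at most $(H+1)\lceil\log_2K\rceil$. The bound is then $\exp(\widetilde O(\sqrt H))$ whenever $N$, $K$ and $1/\epsilon$ are polynomial in $H$.

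*Proof sketch.* Take $\epsilon$ constant. With two actions, a debt exceeds its ceiling by at most $O(\Lambda)$. A stuck action is therefore released within $w=O(H\Lambda/q)$ stages. Charging this delay at each of $H$ steps would still give an exponential bound.

We instead sum a strictly convex function of the value gaps. Summation by parts produces a credit, proportional to the debt times the improvement in the optimal action's value. A stuck action has debt at least $\lambda$, and its advantage comes from a recent improvement. The credit thus pays for the entire delay once $\lambda\gtrsim w$. Balancing $\lambda$ against $q$ gives $\sqrt{H\Lambda}$. See Appendix B.3.

### 3.3 Matching lower bounds

In both theorems, $H\ge C$ and $H^C\le N\le e^{\sqrt H}$ for a sufficiently large absolute constant $C$. The MDPs depend on neither $\eta$ nor the particular schedule. The bounds therefore also cover schedules tuned to the MDP.

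**Theorem 3.4 (Two actions).** For each statement below there is an MDP with $K=2$ on which it holds.

(a) Every nondecreasing schedule has $\eta T_{1/10}\ge\exp(\Omega(\sqrt{H\log N}))$.

(b) Every constant schedule, including $S=1$, has $\eta T_{1/10}\ge\exp(\Omega(H))$.

(c) Every schedule has $\eta T_{1/10}\ge N^{\Omega(\log H/\log\log H)}$.

*Proof sketch.* States along a chain must be learned in order. Certain states are visited often while they accumulate debt, and rarely by the time they can repay it. Repayment then takes so much training that later states accumulate a debt larger by $\Omega(\log N)$. The three bounds count how often this can be repeated within horizon $H$. See Appendix C.2.

**Theorem 3.5 (Three actions).** There is an MDP with $K=3$ on which every nondecreasing schedule has $\eta T_{1/10}\ge\exp(\Omega(H))$.

*Proof sketch.* Two suboptimal actions stay tied while the debt reaches the ceiling. The tie is then broken. Since the logits sum to zero, the winner's logit rises and multiplies the debt by a constant factor. Repeating this $\Theta(\log H)$ times yields a debt of order $H$. See Appendix C.3.

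### 3.4 Restarts and finite samples

STaR and ReST$^{\text{EM}}$ sample from the latest policy but fine-tune the base model in every round. In Algorithm 1, this means starting each inner loop at $\theta=0$. Together with Theorem 3.4(c), the next theorem separates the two designs superpolynomially.

**Theorem 3.6.** Let $K=2$, $B=\lceil14H/\epsilon\rceil$ and $S=\lceil NB^2/\eta\rceil$, so that $\eta T=O(NH^3/\epsilon^3)$. With restarts, $\frac1B\sum_{b<B}(V^\star(x)-V_b(x))\le\epsilon$ for every $x$.

**Proposition 3.7.** Theorems 3.2, 3.3 and 3.6 hold for the sampled algorithm with probability at least $1-\delta$ whenever $n\ge4096H^4B^4\eta^2T/\delta$.

Each of these theorems bounds $\eta T$ by a quantity $\mathcal T$ independent of $\eta$. We may therefore take $n=1$ and $\eta=\delta/(4096H^4B^4\mathcal T)$, which uses $O(H^4B^4\mathcal T^2/\delta)$ episodes. Both results are proved in Appendix D.

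## 4 Related work

**Reward-guided self-training.** The closest work is Wang et al. (2026). We use their algorithm and their KL interpretation, and Appendix B.2 adapts their bandit fitting argument. Monotone improvement under reward weighting goes back to Dayan and Hinton (1997). Štrupl et al. (2022) prove global convergence when every stage is fitted exactly.

**Softmax policy gradient.** Agarwal et al. (2021) prove asymptotic convergence of the plain method, and polynomial bounds for natural gradients and log-barrier regularization. The $O(1/t)$ rate of Mei et al. (2020) has a trajectory-dependent constant. Our hard instances borrow three ideas from the on-policy construction of Li et al. (2023): a chain learned in order, extra states that boost visitation, and a near-tie exploited through conservation of the logit sum. Summing per-state regret along the optimal policy follows Even-Dar et al. (2009) and Agarwal et al. (2021).

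**Off-policy surrogate methods.** Vaswani et al. (2022) prove policy improvement for finite inner loops. Asad et al. (2025) analyze a closely related multiplicative update, with a trajectory-dependent rate and an additive fitting error. Neither determines the worst-case total number of inner gradient steps.

## 5 Limitations and future work

For non-monotone schedules, a gap remains between Theorem 3.4(c) and the upper bounds. The dependence on $\epsilon$ is not shown to be optimal. The lower bounds assume exact gradients and $\eta\le1/H$. All results use tabular policies, uniform starts and rewards in $[1,2]$. The last condition is a choice of baseline, which does affect off-policy dynamics. Extending the analysis to shared parameters is a natural next step.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR* 22(98), 2021.
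- R. Asad, R. Babanezhad, I. Laradji, N. Le Roux, S. Vaswani. Fast convergence of softmax policy mirror ascent. *AISTATS*, 2025.
- A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences* 2(1), 2009.
- P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation* 9(2), 1997.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research* 34(3), 2009.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming* 201, 2023.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- A. Singh et al. Beyond human data: Scaling self-training for problem-solving with language models. *TMLR*, 2024.
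- M. Štrupl, F. Faccio, D. Ashley, R. Srivastava, J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.
- S. Vaswani et al. A general class of surrogate functions for stable and efficient reinforcement learning. *AISTATS*, 2022.
- Z. Wang, Y. Chen, Y. Li, B. Ding. Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness. arXiv:2609.36945, 2026.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.
- E. Zelikman, Y. Wu, J. Mu, N. Goodman. STaR: Bootstrapping reasoning with reasoning. *NeurIPS*, 2022.

## A Proof of Lemma 3.1

Fix a state and omit it from the notation. The function $\theta\mapsto\mathrm{KL}(\hat\pi_b\|\pi_\theta)$ has Hessian $\operatorname{diag}(\pi_\theta)-\pi_\theta\pi_\theta^\top$, which lies between $0$ and $I/2$. It is minimized at $\hat\theta=\theta_b+\log Q_b$.

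Update (1) is gradient descent on this function with step $\nu\le2$. It is therefore nonexpansive and does not increase the function. The standard bound for smooth convex minimization (Beck and Teboulle, 2009, Theorem 3.1) gives

$$\mathrm{KL}(\hat\pi_b\|\pi_{b+1})\le\frac{\|\hat\theta-\theta_b\|_2^2}{2\nu S_b}\le\frac{KN}{4\eta S_b}.\tag{2}$$

**(i)** By Jensen's inequality,

$$\sum_a\pi_{b+1}(a)Q_b(a)=V_b\sum_a\hat\pi_b(a)\frac{\pi_{b+1}(a)}{\pi_b(a)}\ge V_b\,e^{\mathrm{KL}(\hat\pi_b\|\pi_b)-\mathrm{KL}(\hat\pi_b\|\pi_{b+1})}\ge V_b.\tag{3}$$

The performance difference identity (Kakade and Langford, 2002) states that

$$V_{b+1}(x)-V_b(x)=\mathbb E_{\pi_{b+1}}\Big[\sum_t\big(Q_b(x_t,a_t)-V_b(x_t)\big)\,\Big|\,x_0=x\Big].\tag{4}$$

Hence $V_{b+1}\ge V_b$, which implies $Q_{b+1}\ge Q_b$.

**(ii)** Let $\sigma$ be the logistic function and $\hat z=z_b+\alpha_b$, where $|\alpha_b|\le\log2$. An inner step is $z\gets z+2\nu(\sigma(\hat z)-\sigma(z))$. It multiplies $\hat z-z$ by $1-2\nu\sigma'(\tilde z)\in[0,1]$, for some $\tilde z$ between $z$ and $\hat z$. All iterates therefore lie between $z_b$ and $\hat z$.

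Since $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$, we have $k_b/(4S_b)\le2\nu\sigma'(\tilde z)\le8k_b/S_b$. Multiplying the $S_b$ factors gives the bounds on $m_b$. Finally, $|e^{\pm m_b\alpha_b}-1|\le m_b\le8k_b$ gives the last claim. ∎

## B Proofs for Sections 3.1 and 3.2

### B.1 A convex regret inequality

Put $\xi=1/(8HB^2)$. Call a run *accurate* if, for every $b<B$, each coordinate of $\theta_{b+1}$ is within $\xi/2$ of what an exact stage would produce from $\theta_b$. We prove the upper bounds for all accurate runs.

Such an error changes log-probabilities and log-odds by at most $\xi$. The left side of (3) is then at least $V_b-2\xi$. By (4), $V_b$ and $Q_b$ decrease by at most $2H\xi$ per stage.

Set $\zeta_b=2H\xi(B-b)\le1/(4B)$, and define

$$g_b(x)=\log\frac{V^\star(x)}{V_b(x)}+\zeta_b,\qquad g'_b(x)=\log\frac{V^\star(x)}{Q_b(x,a^\star(x))}+\zeta_b.$$

Both are nonincreasing in $b$ and lie in $[0,1]$. Also $V^\star-V_b\le2g_b$. At each state, put

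$$u_b=-\log\pi_b(a^\star),\qquad A_b=g_b-g'_b,\qquad\hat u_b=-\log\hat\pi_b(a^\star)=u_b-A_b.$$

The *shortfall* $\chi_b=(u_{b+1}-\hat u_b)^+$ satisfies

$$A_b\le u_b-u_{b+1}+\chi_b.\tag{5}$$

**Lemma B.1.** Let $\varphi(t)=t^{1+\kappa}$ with $\kappa\in[0,1]$, and let $B'\le B$ and $\rho\ge0$. Suppose $\sum_{b<B'}[\varphi(g_b)-\varphi(g'_b)]\le\rho$ at every state. Then $\sum_{b<B'}\varphi(g_b)$ and $\sum_{b<B'}\varphi(g'_b)$ are at most $2H\rho+1$ at every state.

*Proof.* Let $x'$ be the random outcome of taking $a^\star(x)$ at $x$. If it is terminal with reward $R$, set $V^\star(x')=V_b(x')=R$ and $g_b(x')=\zeta_b$. Then $V^\star(x)=\mathbb EV^\star(x')$ and $Q_b(x,a^\star(x))=\mathbb EV_b(x')$.

The map $(v^\star,v)\mapsto v^\star\varphi(\zeta_b+\log(v^\star/v))$ is convex on $0<v\le v^\star$, since it is the perspective of a convex function. Jensen's inequality gives

$$V^\star(x)\varphi(g'_b(x))\le\mathbb E\big[V^\star(x')\varphi(g_b(x'))\big].$$

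Thus $\Psi(x)=V^\star(x)\sum_{b<B'}\varphi(g_b(x))$ satisfies $\Psi(x)\le2\rho+\mathbb E\Psi(x')$. At terminal outcomes, $\Psi\le2B\zeta_0\le1$. Iterating along the optimal policy yields $\Psi\le2H\rho+1$. Both claims now follow from the display and $V^\star\ge1$. ∎

### B.2 Proof of Theorem 3.2

Set $\rho=\log K+2$, $U=2H\rho+1$, $B=\lceil2U/\epsilon\rceil$ and $S=\lceil KNB^2e^{\rho+U+1}/\eta\rceil$. We show by induction that $\chi_b\le2/B$ at every state.

Suppose this holds for all $b<B'$. Summing (5) gives $\sum_{b<B'}A_b\le\rho-u_{B'}$. Lemma B.1 with $\kappa=0$ then gives $\sum_{b<B'}g'_b\le U$. Since $A_b\ge-g'_b$, we obtain $u_{B'}\le\rho+U$, and so $\hat u_{B'}\le\rho+U+1$.

Let $\pi$ be the exact output of stage $B'$, and let $s(a)=\log(\hat\pi_{B'}(a)/\pi(a))$. Then

$$\mathrm{KL}(\hat\pi_{B'}\|\pi)=\sum_a\hat\pi_{B'}(a)\big(s(a)-1+e^{-s(a)}\big),$$

and every term is nonnegative. By (2), $s(a^\star)-1+e^{-s(a^\star)}\le1/(4B^2)$. The function $s-1+e^{-s}$ increases on $[0,\infty)$ and is at least $s^2/3$ on $[0,1]$. Hence $s(a^\star)\le1/B$ and $\chi_{B'}\le1/B+\xi\le2/B$.

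This completes the induction. Lemma B.1 and monotonicity give $g_B\le U/B\le\epsilon/2$. The bound on $\eta T=\eta BS$ follows from the choice of $B$ and $S$. ∎

### B.3 Proof of Theorem 3.3

Let $\kappa=1/\ell$ and $\varphi(t)=t^{1+\kappa}$. We prove by induction on $B'\le B$ that, at every state,

$$\sum_{b<B'}\big[\varphi(g_b)-\varphi(g'_b)\big]\le4.\tag{6}$$

If (6) holds for $B'=i\ge1$, then Lemma B.1 and monotonicity bound $g_{i-1}$ and $g'_{i-1}$ by $(M/i)^{1/(1+\kappa)}$. For $M\le i\le B$ this is at most $eM/i$, because $B/M\le e^\ell$. Consequently

$$g_{i-1},\,g'_{i-1}\le G_i:=\min\Big\{1,\frac{6M}{M+i}\Big\}.\tag{7}$$

Now fix $B'$ and assume (7) for $1\le i<B'$. A state with one action has $g_b=g'_b$, so fix a state with two actions.

**The shortfall.** Let $p=\pi_b(a^\star)$. If $A_b\le0$, an exact stage has no shortfall, because it does not overshoot. If $A_b>0$, its shortfall is at most $A_b$. By Lemma 3.1(ii), it is also at most $(1-p)e^{-k_b/4}\le2(1-p)/k_b$. Since $k_b\ge\eta S_bp(1-p)/N$,

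$$\chi_b\le\xi+\min\Big\{A_b^+,\ \frac{2Ne^{u_b}}{\eta S_b}\Big\}.$$

Call stage $b$ *stuck* if $A_b>0$ and $e^{u_b}>\eta S_b/(2NB)$. All other stages have $\chi_b\le\xi+1/B$.

**Summation by parts.** Write $\varphi(g_b)-\varphi(g'_b)=\omega_bA_b$, where

$$\omega_b=\int_0^1\varphi'\big((1-t)g_b+tg'_b\big)\,dt\in[0,2]$$

is nonincreasing in $b$. We have $2(\log2+1+B\xi)\le4$, so (5) gives

$$\sum_{b<B'}\omega_bA_b\le4+\sum_{\substack{b<B'\\ b\text{ stuck}}}\omega_bA_b-\sum_{i=1}^{B'-1}u_i(\omega_{i-1}-\omega_i).\tag{8}$$

Put $\Delta_i=g'_{i-1}-g'_i\ge0$. Since $\varphi''$ is decreasing, (7) gives

$$\omega_i\le(1+\kappa)G_i^\kappa,\qquad\omega_{i-1}-\omega_i\ge\tfrac12\kappa(1+\kappa)G_i^{\kappa-1}\Delta_i.\tag{9}$$

**Charging the stuck stages.** Let $b$ be stuck, so that $u_b>\lambda+\log2$. A stage with nonnegative $A$ raises $u$ by at most $\xi$, and $u_0=\log2$. There is therefore a last $j<b$ with $A_j<0$. Monotonicity of $g$ gives

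$$A_b\le A_b-A_j\le g'_j-g'_b=\sum_{i=j+1}^b\Delta_i.$$

Say that $b$ *charges* these indices $i$. Each of them has $u_i\ge u_b-B\xi$. Hence $u_i\ge\lambda$ and $e^{u_i}\ge\eta S_b/(4NB)$.

On the other hand, the last claim of Lemma 3.1(ii) and monotonicity of the schedule give

$$e^{u_i}\le2e^{B\xi}(1+8HB\eta S_i)\le21HB\eta S_i.$$

Thus $S_b\le84NHB^2S_i$. Rounding in the schedule costs at most a factor of two, so $\big(\frac{M+b}{M+i}\big)^q\le e^\Lambda$. Since $q\ge\Lambda$, this implies $b-i\le2(M+i)\Lambda/q$.

Each $i$ is therefore charged by at most $w_i=1+2(M+i)\Lambda/q$ stages. By the choice of $\lambda$,

$$w_iG_i\le1+12M\Lambda/q=\lambda\kappa/2.$$

Combining this with (9), we obtain

$$\sum_{\substack{b<B'\\ b\text{ stuck}}}\omega_bA_b\le\sum_{\substack{1\le i<B'\\u_i\ge\lambda}}w_i(1+\kappa)G_i^\kappa\Delta_i\le\sum_{i=1}^{B'-1}u_i(\omega_{i-1}-\omega_i).$$

Substituting into (8) proves (6).

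**Conclusion.** Taking $B'=B$ gives $g_B\le g_{B-1}\le eM/B\le\epsilon/2$. Since $1+B/M\le e^\ell$, we also have $\eta T\le8NB^2e^{\lambda+\ell q}$, which is the stated bound. ∎

## C Proofs for Section 3.3

### C.1 Common tools

Each instance contains a chain of at most $H/2$ states. The action *go* moves one position down the chain. At the bottom it terminates with reward $2$, so $V^\star\equiv2$. The action *stop* terminates with a fixed reward, unless stated otherwise.

The remaining states, at least $N/2$ of them, are *sources*. Each has a single action leading into the chain. In every instance, $d_b\le2$.

Write $p_b(x)$ for the probability of go and $y_b(x)=(1-p_b(x))/p_b(x)$ for the odds against it. For an interval $I$ of stages, define

$$\tau_Z(I)=\sum_{b\in I}\min\{1,\eta S_b/Z\}.$$

**Lemma C.1 (Growth).** Let $x$ have two actions, with $y_{b'}(x)\ge1$. Suppose that $d_b(x)\ge1/F$ and $Q_b(x,\text{stop})-Q_b(x,\text{go})\ge\delta>0$ throughout $I=[b',b'')$. Then for every $Y\ge1$,

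$$\log y_{b''}(x)\ge\min\big\{\log Y,\ \log y_{b'}(x)+\delta\,\tau_{FY}(I)/10\big\}.$$

*Proof.* The odds are nondecreasing on $I$, and $|\alpha_b|\ge\delta/2$. While $y_b\le Y$, we have $k_b\ge\eta S_b/(FY)$. Apply Lemma 3.1(ii). ∎

A *lock* consists of $D$ consecutive two-action chain states with a common stop reward $c$. Transitions from outside enter only its top state. Let $P_b$ be the product of its go-probabilities, and let $v_b$ be the value of go at its bottom state. Its top state then has value $c+P_b(v_b-c)$.

**Lemma C.2 (Locks).** Put $E_b=(v_b-c)^+\le1$. Then $\log(P_{b+1}/P_b)\le E_b$. If $P_b\le1/N$, then also $\log(P_{b+1}/P_b)\le16H^2E_b\eta S_b/N$.

*Proof.* Number the states from the bottom, and let subscripts denote states within stage $b$. We have $\alpha_i^+\le E_b\prod_{j<i}p_j$. By concavity of $\log\sigma$, the increase of $\log p_i$ is at most $(1-p_i)m_i\alpha_i^+$. Using $m_i\le1$, the sum telescopes to at most $E_b$.

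For the second claim, use $m_i\le16\eta S_bd_ip_i$ and $d_i\le D/N+2\prod_{j>i}p_j$. The sum is then at most $16\eta S_bE_bD(D/N+2P_b)$. ∎

**Lemma C.3 (Persistence).** Suppose the schedule is nondecreasing, $I'$ immediately follows $I$, and $\sum_{b\in I}\eta S_b\ge HZ$. Then $\tau_Z(I\cup I')\ge\min\{H,|I'|\}$.

*Proof.* If $\eta S_b\le Z$ throughout $I$, then $\tau_Z(I)\ge H$. Otherwise every stage of $I'$ contributes $1$. ∎

### C.2 Proof of Theorem 3.4

**The instance.** Let $F=N^{1/6}\ge H^5$. The chain has $L$ levels, whose parameters satisfy

$$\delta_h\ge1/H,\qquad\sum_h\delta_h\le1/6,\qquad D_h\ge21\log N,\qquad\sum_h(D_h+2)\le H/2.$$

Put $c_0=1$, $c_h=c_{h-1}+3\delta_h\le3/2$ and $\bar c_h=c_h-\delta_h$. From bottom to top, level $h$ contains:

- A state $f_h$. Its stop action moves to $x_h$ with probability $\delta_h$, and otherwise terminates with reward $c_{h-1}/(1-\delta_h)$.
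- A lock of length $D_h$ with stop reward $\bar c_h$.
- A state $x_h$ with stop reward $c_h$.

Call $f_h$ and $x_h$ the *gates* of level $h$. Note that

$$Q_b(f_h,\text{stop})=c_{h-1}+\delta_hV_b(x_h)\in[c_{h-1}+\delta_h,\ \bar c_h].\tag{10}$$

A source leads to $f_L$ with probability $1/2$, and otherwise to a uniformly random $f_h$. An episode makes at most $6/5$ downward passes in expectation. The horizon is therefore at most $H$, and $d_b\le2$.

**The order of learning.** Let $b_0=0$, and let $b_h$ be the first stage with $Q_b(x_h,\text{go})>c_h-\delta_h/2$.

If $b<b_h$, then $V_b(x_h)\le c_h$. Induction up the chain using (10) shows the following on every level $j>h$. Stop is at least as good as go at every state, and it is better by at least $\delta_j$ at the gates. Hence $b_h\le b_{h+1}$, and all states above level $h$ have $p_b\le1/2$ for $b\le b_h$.

During these stages, the gates above level $h$ have $d_b\ge\delta_j/(8L)\ge1/F$. So Lemma C.1 applies to them on every subinterval of $[0,b_h)$. Write $I_h=[b_{h-1},b_h)$.

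Before stage $b_{L-1}$ we have $V_b(f_L)\le3/2$, so $J^\star-J(\pi_b)\ge1/8$. We may assume $T_{1/10}<\infty$. For $b\le b_{L-1}$, Lemma 3.1(ii) then gives

$$e^{|z_b|}\le1+16\eta T_{1/10}\tag{11}$$

at every chain state. It thus suffices to find large odds. We may also assume $|z_b|\le H$ for these stages, since otherwise all three claims follow from (11).

**Lemma C.4.** Let $1\le h\le L-1$.

(i) $|I_h|\ge\tau_{F^5}(I_h)\ge D_h/2$.

(ii) $1-p_b(f_h)\le F^{-4}$ for all $b\ge b_h$.

(iii) Suppose $h\ge2$ and both $y_{b_{h-2}}(x_{h-1})$ and $y_{b_{h-2}}(f_h)$ are at least $Y\ge F^4$. Then $\tau_{F^2Y}(I_h)\ge\log F$.

*Proof.* (i) The lock of level $h$ has $P\le2^{-D_h}$ at stage $b_{h-1}$, and $P>\delta_h/2>1/N$ at stage $b_h$. Apply Lemma C.2 until $P$ first exceeds $1/N$. Since $16H^2\le F$,

$$\sum_{b\in I_h}E_b\min\{1,\eta S_b/F^5\}\ge D_h\log2-\log N\ge D_h/2.\tag{12}$$

(ii) Work at $f_h$, with $z_b$ the log-odds of go. The sources ensure $d_b(f_h)\ge1/F$ at all stages. Let $b'\le b_h$ be the first stage with $Q_b(f_h,\text{go})>\bar c_h$. Before $b'$ we have $E_b=0$. From $b'$ on, (10) shows that $z_b$ increases and $E_b\le2p_b\alpha_b$.

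Suppose $z_{b_h}\le4\log F$. We bound the terms of (12) with $b\ge b'$ in two cases.

- If $z_b\ge-\log F$, then $k_b\ge\eta S_b/F^5$. The term is at most $10(z_{b+1}-z_b)$. These terms total at most $50\log F$.
- If $z_b<-\log F$, then $p_b\le1/F$ and $k_b\ge\eta S_bp_b/F$. The term is at most $10(z_{b+1}-z_b)/F$. These terms total at most $10H/F\le1$.

Since $D_h/2\ge63\log F$, this contradicts (12).

(iii) Neither of the two odds decreases before stage $b_{h-1}$. At stage $b_h$ we have $V(f_h)>\bar c_h$, so (10) gives $V(x_{h-1})>\bar c_h$. Thus $p(x_{h-1})>\delta_h$, and $y(x_{h-1})<H<Y/F$.

Consider the stages from $b_{h-1}$ until $y(x_{h-1})$ first falls below $Y/F$. They lie in $I_h$. During them $V_b(x_{h-1})\le c_{h-1}+\delta_h$, so the bound $p_b(f_h)\le F^{-4}$ persists.

The state $x_{h-1}$ is reached only as a start state, by stopping at $f_{h-1}$, or by going at $f_h$. Using (ii), we get $d_b(x_{h-1})\le5F^{-4}$. Therefore

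$$m_b\le\min\{1,40\eta S_b/(F^3Y)\}\le\min\{1,\eta S_b/(F^2Y)\}.$$

Over these stages $\log y(x_{h-1})$ falls by at least $\log F$, and it falls by at most $m_b$ in stage $b$. ∎

Let $Y_h$ be the minimum of $y_{b_h}$ over all gates above level $h$. Each choice of parameters below satisfies the constraints of the instance when $H$ is large.

**Part (a): nondecreasing schedules.** Take $L=\lfloor\sqrt{H/(200\log N)}\rfloor$, $\delta_h=1/(6L)$ and $D_h=D=\lceil80L\log N\rceil$. Then $\delta_hD/20\ge4\log F$, so Lemmas C.4(i) and C.1 give $Y_1\ge F^4$.

Suppose $Y_h\ge Y\ge F^4$ and $h+3<L$. By Lemma C.4(iii), $\sum_{b\in I_{h+2}}\eta S_b\ge F^2Y$. Lemmas C.3 and C.4(i) give $\tau_{F^{3/2}Y}(I_{h+2}\cup I_{h+3})\ge D/2$. Lemma C.1 then yields $Y_{h+3}\ge F^{1/2}Y$.

Iterating produces odds of size $F^{\Omega(L)}=\exp(\Omega(\sqrt{H\log N}))$.

**Part (b): constant schedules.** Take $L=\lfloor H/(100\log N)\rfloor$, $D_1=\lfloor H/4\rfloor$, and $D_h=\lceil21\log N\rceil$ for $h>1$. Let $\delta_2=\delta_3=1/24$, and let all other $\delta_h$ equal $1/(12L)$.

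Put $Y^*=\max\{F^4,\eta S/F\}$. Whichever term attains this maximum, Lemma C.4(i) gives $\tau_{FY^*}(I_1)\ge D_1/2$. At stage $b_1$, the gates of levels 2 and 3 therefore have odds at least $\min\{Y^*,e^{D_1/480}\}$. If the second term is the minimum, we are done. Otherwise Lemma C.4(iii) applies at $h=3$ with $Y=Y^*$.

Suppose that lemma applies at $h$ with some $Y\ge Y^*$. Since $\eta S\le FY$, it gives $\tau_{F^{3/2}Y}(I_h)\ge F^{1/2}$. By Lemma C.1,

$$\log Y_h\ge\min\{\log(F^{1/2}Y),\ F^{1/2}/(10H)\}.$$

The second term exceeds $H$, whereas $\log Y_h\le H$. So $Y_h\ge F^{1/2}Y$, and we can continue at $h+2$. Iterating produces odds of size $F^{\Omega(L)}=e^{\Omega(H)}$.

**Part (c): arbitrary schedules.** Let $\Gamma$ be the largest integer with $(120\Gamma)^\Gamma\le H^{1/3}$, so that $\Gamma=\Omega(\log H/\log\log H)$. Use $\Gamma$ consecutive groups of levels. Group $i$ has $n_i=(120\Gamma)^{\Gamma+1-i}$ levels, each with $\delta_h=1/(6\Gamma n_i)$ and $D_h=\lceil21\log N\rceil$.

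Let $h_i$ be the last level of group $i$. Every later level $j$ has $\delta_j\ge20/n_i$. Summing Lemma C.4(i) over group 1 and applying Lemma C.1 gives $Y_{h_1}\ge F^4$.

Suppose $Y_{h_{i-1}}\ge Y\ge F^4$ and $i<\Gamma$. Lemma C.4(iii) applies to every level of group $i$ except the first. Hence

$$\tau_{F^2Y}\big([b_{h_{i-1}},b_{h_i})\big)\ge(n_i-1)\log F.$$

Lemma C.1 gives $Y_{h_i}\ge FY$. Thus $Y_{h_{\Gamma-1}}\ge F^{\Gamma+2}=N^{\Omega(\Gamma)}$. ∎

### C.3 Proof of Theorem 3.5

We first describe a stage at a state with any number of actions. Write $\pi=\pi_b$, and let $\operatorname{osc}$ denote the maximum coordinate minus the minimum. Let $r_j$ be $\hat\theta$ minus the $j$-th inner iterate, so that $r_0=\log Q_b$.

**Lemma C.5.** We have $r_{j+1}=W_jr_j$, where $W_j$ is symmetric and doubly stochastic, has diagonal entries at least $1/2$, and satisfies

$$\nu\pi(a)\pi(a')/16\le W_j(a,a')\le16\nu\pi(a)\pi(a')\qquad(a\ne a').$$

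With $W=W_{S_b-1}\cdots W_0$ and $\mu(a)=\nu S_b\pi(a)(1-\pi(a))$,

$$\theta_{b+1}-\theta_b=r_0-Wr_0,\qquad\min\{1,\mu(a)\}/128\le1-W(a,a)\le16\mu(a).$$

In particular, if $a$ has the largest (smallest) coordinate of $r_0$ by a margin $\gamma\ge0$, then its logit rises (falls) by at least $\gamma\min\{1,\mu(a)\}/128$.

*Proof.* Take $W_j=I-\nu\Sigma_j$, where $\Sigma_j$ is the average Hessian on the segment from the $j$-th iterate to $\hat\theta$. Since $\nu\le2$, this matrix is doubly stochastic, has diagonal at least $1/2$, and satisfies $0\preceq W_j\preceq I$. Hence $\operatorname{osc}r_j\le\log2$. Every policy on the segment is thus within a factor $4$ of $\pi$, which gives the entrywise bounds.

The upper bound on $1-W(a,a)$ follows from $W(a,a)\ge\prod_jW_j(a,a)$.

For the lower bound, let $\psi_0$ be the point mass at $a$, and put $\psi_{j+1}=W_j\psi_j$. Then

$$\|\psi_{j+1}\|_2^2\le\|\psi_j\|_2^2-\sum_{a'<a''}W_j(a',a'')\big(\psi_j(a')-\psi_j(a'')\big)^2.$$

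While $\psi_j(a)\ge3/4$, each step lowers the squared norm by at least $\mu(a)/(64S_b)$. When $\psi_j(a)$ first falls below $3/4$, it is still at least $3/8$, so $\|\psi_j\|_2^2\le3/4$. In either case $W(a,a)^2\le1-\min\{1/4,\mu(a)/64\}$. ∎

**The instance.** The bottom of the chain is a lock of length $\lceil3\log N\rceil$ with stop reward $1$. Above it are $L$ levels. A level has parameters $c,\delta,D$, and contains, from bottom to top:

- A lock $\mathcal A$ of length $D$ with stop reward $c$.
- A two-action state $f$ with stop reward $c+2\delta$.
- A lock $\mathcal B$ of length $D$ with stop reward $c+3\delta$.
- A state $x$ with stop reward $c+6\delta$ and a third action, *peek*. Peek moves to the top of $\mathcal A$ with probability $\delta$, and otherwise terminates with reward $c+6\delta/(1-\delta)$.

Thus

$$Q_b(x,\text{peek})=c+6\delta+\delta\big(Q_b(f,\text{go})-c\big)\in[c+5\delta,\ c+7\delta].$$

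The first level has $c=1.1$, and each level passes $c+8\delta$ to the next. A source leads to the top of the chain with probability $1/2$, and otherwise to a uniformly random one of the $2L$ states $f,x$. The MDP is acyclic, so $d_b\le1$.

Fix a level. Let $\beta_0,\dots,\beta_5$ be the first stages at which the following conditions hold.

| Stage | Condition |
|---|---|
| $\beta_0$ | the state below $\mathcal A$ has value above $c$ |
| $\beta_1$ | the lock $\mathcal A$ has $P_b>2^{-D/2}$ |
| $\beta_2$ | $Q_b(f,\text{go})>c+\delta$ |
| $\beta_3$ | $V_b(f)>c+3\delta$ |
| $\beta_4$ | $Q_b(x,\text{go})>c+4\delta$ |
| $\beta_5$ | $V_b(x)>c+8\delta$ |

The stage $\beta_5$ of one level is the stage $\beta_0$ of the next.

**Lemma C.6.** There is an absolute constant $C_1$ with the following property. Suppose the schedule is nondecreasing, $\ell\ge C_1\log H$, $\delta\ge1/H$ and $\delta^2D\ge C_1\ell$. If $\eta t_{\beta_0}\ge e^\ell$, then $\eta t_{\beta_5}\ge e^{5\ell/4}$.

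*Proof.* Suppose $\eta t_{\beta_5}<e^{5\ell/4}$. For large $C_1$ we have $e^{0.01\ell}\ge100H$ and $\delta\ge4\cdot2^{-D/2}$. In particular, $d_b(f)$ and $d_b(x)$ are at least $1/(8L)\ge e^{-0.01\ell}$.

By Lemma C.2, $\mathcal A$ has $P_b\le2^{-D}$ up to $\beta_0$, and $\mathcal B$ has $P_b\le2^{-D}$ up to $\beta_3$. Their products exceed $\delta$ at $\beta_2$ and $\beta_4$ respectively, and $\log P_b$ rises by at most $1$ per stage. Together with the definitions, this gives $\beta_0\le\dots\le\beta_5$, with $\beta_1-\beta_0\ge D/3$ and $\beta_4-\beta_3\ge D/3$.

*Step 1: two long periods of training.* Lemma C.3 gives

$$\tau_{e^{0.99\ell}}\big([0,\beta_1)\big)\ge D/3.\tag{13}$$

By Lemma C.1, $y_{\beta_2}(f)\ge e^{0.98\ell}$. At stage $\beta_3$ we have $p(f)>\delta$, so $y(f)<H$. By Lemma 3.1(ii), $\eta(t_{\beta_3}-t_{\beta_2})\ge(e^{0.98\ell}-H)/8\ge He^{0.97\ell}$. A second use of Lemma C.3 gives

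$$\tau_{e^{0.97\ell}}\big([\beta_2,\beta_4)\big)\ge D/3.\tag{14}$$

From now on we work at $x$, whose logits sum to zero. Put $s=-\theta(\text{go})$ and $w=\theta(\text{peek})-\theta(\text{stop})$. Then

$$p=\big(1+2e^{3s/2}\cosh(w/2)\big)^{-1}.$$

Before $\beta_4$, go has the smallest coordinate of $r_0$, by a margin of at least $\delta/2$. So $s$ is nondecreasing and $p\le1/3$.

Put $m=1-W(\text{go},\text{go})\le32\eta S_bp_b$. We have $s_{b+1}-s_b\le m\log2$ and $p\le e^{-s}$, so $e^s$ grows by at most $32\eta S_b$ per stage. Hence $s_b\le2\ell$ for $b\le\beta_5$.

*Step 2: the tie holds until $\beta_1$.* We show by induction that $|w_b|\le1$ for $b\le\beta_1$. Consider a stage $b<\beta_1$. Hats denote target values, and superscripts denote inner iterates. The target satisfies $|\hat w-w_b|\le2^{-D/2}$. An inner step is

$$w\gets w+\nu(1-\hat p)\big[\tanh(\hat w/2)-\tanh(w/2)\big]+\nu(p^{(j)}-\hat p)\tanh(w/2).$$

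The first two terms form a convex combination of $w$ and $\hat w$, with weight at most $\nu/2\le\eta$ on $\hat w$. So one step increases the running maximum $\bar w$ of $|w|$ to at most

$$\bar w\big(1+\nu|p^{(j)}-\hat p|\big)+\eta2^{-D/2}.$$

Since $|w_b|\le1$, stop and peek each have probability at least $1/6$ under $\pi_b$. Every entry in the go column of $W_j$ is then at least $\nu p_b/96$. Therefore $W_j$ contracts $\operatorname{osc}$ by a factor $1-\nu p_b/96$. Also $\nu|p^{(j)}-\hat p|\le16\nu p_b\operatorname{osc}r_j$. Summing over the stage gives

$$\sum_j\nu|p^{(j)}-\hat p|\le1536\,\operatorname{osc}(r_0)\min\{1,\nu S_bp_b\}\le10^6(s_{b+1}-s_b).$$

The last inequality is Lemma C.5, since the margin of go is at least $\operatorname{osc}(r_0)/2$. Unrolling the recursion from stage $0$ yields

$$|w_{b+1}|\le2^{-D/2}\,\eta t_{b+1}\,e^{10^6s_{b+1}}\le1$$

when $C_1$ is large.

*Step 3: go is suppressed.* Before $\beta_1$, we have $p(1-p)\ge e^{-3s/2}/6$. Suppose $3s_{\beta_1}/2<0.97\ell$. Then $\mu(\text{go})\ge\eta S_be^{-0.99\ell}$ at all these stages. Lemma C.5 and (13) give $s_{\beta_1}\ge\delta D/768\ge\ell$, a contradiction. Hence $3s_{\beta_1}/2\ge0.97\ell$.

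*Step 4: the tie breaks.* Define $\Phi=\max\{3s/2,\ s+\theta(\text{peek})\}$, so that $p\le e^{-\Phi}$. On $[\beta_1,\beta_4)$, peek is a best action. Both $\theta(\text{peek})$ and $\Phi$ are therefore nondecreasing there, and $\theta(\text{peek})\ge-1/2$.

Suppose $\Phi_{\beta_4}<1.3\ell$. Throughout this interval,

$$w=2\big(s+\theta(\text{peek})\big)-3s\le0.66\ell,\qquad-w\le s+1\le0.9\ell.$$

Thus $\pi(\text{peek})\pi(\text{stop})\ge e^{-0.9\ell}/9$, which gives $\mu(\text{peek})\ge\eta S_be^{-0.97\ell}$. On $[\beta_2,\beta_4)$ the margin of peek is at least $\delta^2/2$. By (14), its logit rises by at least $\delta^2D/768\ge2\ell$, a contradiction. Hence $\Phi_{\beta_4}\ge1.3\ell$.

*Step 5: recovery is slow.* After $\beta_4$, peek remains at least as good as stop. Its logit therefore falls by at most $W(\text{peek},\text{go})\le m$ in a stage, and $s$ also falls by at most $m$. So $e^\Phi$ falls by at most $2me^\Phi\le64\eta S_b$.

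At stage $\beta_5$ we have $p>\delta$, and hence $e^\Phi<H$. It follows that $\eta t_{\beta_5}\ge(e^{1.3\ell}-H)/64\ge e^{5\ell/4}$, contrary to our assumption. ∎

**Choice of parameters.** Let $\ell_h=(5/4)^{h-1}C_1\log H$. Let $L$ be the largest index with $\ell_L\le c_*H$, where $c_*>0$ is a small absolute constant. Set

$$\varrho_h=(\ell_h/\ell_L)^{1/3},\qquad\delta_h=\varrho_h/500,\qquad D_h=\lfloor H\varrho_h/100\rfloor.$$

Since $\sum_h\varrho_h\le14$, the chain has at most $H/2$ states, and $c+8\delta\le3/2$ on every level. For small $c_*$ and large $H$, we have $\delta_h^2D_h\ge C_1\ell_h$ and $\delta_h\ge1/H$.

At stage $\beta_0$ of the first level, the bottom lock has $P>0.1$. Lemma C.2 gives $\eta t_{\beta_0}\ge N/(16H^2)\ge e^{\ell_1}$. Applying Lemma C.6 level by level, the top level has $\eta t_{\beta_5}\ge e^{5\ell_L/4}\ge e^{c_*H}$. Before that stage the top state has value at most $3/2$, so $J^\star-J(\pi_b)\ge1/8$. ∎

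## D Proofs for Section 3.4

**Proof of Theorem 3.6.** Define accurate runs as in Appendix B.1, now relative to the restarted stage. Neither (5) nor Lemma B.1 uses monotonicity, so both still apply.

In an exact stage, the log-odds $z$ of $a^\star$ move monotonically from $0$ toward the target $\hat z$, without overshooting. If $\hat z\le0$, there is no shortfall.

Otherwise, let $z$ be the final value and put $\iota=\sigma(\hat z)-\sigma(z)$. Every step raised the log-odds by at least $2\nu\iota$, so $\iota\le z/(2\nu S)$. Also $\iota\le e^{-z}$. Multiplying these bounds gives $\iota^2\le N/(4\eta S)$. Since $\sigma(z)\ge1/2$, the shortfall is at most $2\iota\le1/B$.

Every accurate run thus has $\chi_b\le2/B$. Lemma B.1 with $\kappa=0$ and $\rho=3$ gives $\sum_{b<B}(V^\star-V_b)\le2(6H+1)\le\epsilon B$. ∎

**Proof of Proposition 3.7.** The expected remaining length of an episode is always at most $H$. Its total length therefore has second moment at most $2H^2$. Each score vector has norm at most $\sqrt2$, so a one-episode gradient has second moment at most $16H^2$.

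Condition on $\theta_b$, and compare the sampled inner loop with the exact one. The exact update is nonexpansive, and each sampling error has conditional mean zero. The expected squared distance between the two loops thus grows by at most $16\eta^2H^2/n$ per step.

By Markov's inequality, this distance exceeds $\xi/2$ at the end of stage $b$ with probability at most $64\eta^2H^2S_b/(n\xi^2)$. Summing over the stages, the run fails to be accurate with probability at most $4096H^4B^4\eta^2T/n\le\delta$. ∎
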